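# A Sharp Memory Threshold for Latent Variable Optimization with Non-Convex Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An objective with one latent vector per data point can be minimized without maintaining these vectors, provided that inference is convex. We determine how much must be remembered when it is not. Consider $N$ smooth terms, $d$ parameters, $D$ latent variables per term and a stationarity tolerance $\varepsilon$. In high dimension, with accurate inference and box-constrained parameters, the answer is
$$d+D+\min\{ND,\;d/\varepsilon^2\}$$
bits, up to a logarithmic factor. Above this threshold, polynomially many gradient queries suffice. A constant factor below it, every randomized algorithm needs $2^{\Omega(\min\{d,D\})}$ queries, even with derivatives of all orders. Hence storing either all latent variables or the whole parameter trajectory is essentially optimal. The exponential separation also holds without constraints. Finally, we show that truncating inference lowers the memory requirement by a polynomial factor.

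## 1 Introduction

We study objectives of the form
$$\bar J(\theta,\mathbf u)=\frac1N\sum_{i=1}^N\bar J_i(\theta,u_i),\qquad \theta\in\mathbb R^d,\quad u_i\in\mathbb R^D, \tag{1}$$
where $\theta$ holds the model parameters and $u_i$ the latent variables of the $i$-th data point. If the terms are smooth, alternating gradient descent reaches an approximate stationary point in polynomially many steps. It requires no convexity, but it keeps $ND$ latent values in memory.

Zach and Le [1] ask for methods that reach a stationary point and do not store $\mathbf u$ between updates of $\theta$. They give two such methods for terms that are convex in $u_i$, where a duality gap certifies that a freshly inferred $u_i$ is good enough. In many models, including nonlinear energy-based networks, inference is non-convex. Restarted inference may then end in a different basin, and earlier progress is lost. Can some other method discard the latent variables and remain efficient?

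We show that in general none can, and we locate the amount of memory at which efficient optimization becomes possible. For $d,D\ge\varepsilon^{-2}$ the picture is as follows.

| Inference | Bits for polynomially many queries | Where |
|---|---|---|
| convex | $\tilde O(d+D)$ | [1] and Appendix A |
| non-convex, accurate | $\tilde\Theta(d+D+\min\{ND,d/\varepsilon^2\})$ | Sections 4 and 5 |
| non-convex, truncated at tolerance $\varepsilon$ | $\tilde O(d+D+(d^2D)^{1/3}\varepsilon^{-4/3})$ | Section 6 |

The main result is the lower bound in the second row. It is exponential in the number of queries, and it holds even if

1. the algorithm only has to return $\theta$,
2. its working memory is unlimited for as long as $\theta$ is held fixed,
3. it can query derivatives of all orders,
4. and every term is strongly convex and well conditioned in $\theta$.

Global inference is never required. Plain alternation solves the hard instances efficiently, so their difficulty is caused by forgetting alone.

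## 2 Related Work

Incremental EM [2] and MISO [3] keep a record for each term. Methods that avoid such records rely on benign inner problems, for example convex ones [1] or contractions [4]. Pan et al. [5] bound the number of stored solutions needed to warm-start projected gradient descent on convex parametric problems. These works do not give lower bounds for general algorithms applied to Eq. 1.

Memory–query trade-offs for convex minimization were established by Marsden et al. [6] and strengthened in [7, 8, 9]. Yu and Blanchard [10] obtain bounds exponential in a power of $d$ for feasibility problems at accuracy $\varepsilon\le e^{-d}$. In all these settings, gradient descent needs only nearly linear memory and $\mathrm{poly}(1/\varepsilon)$ queries. Our bound is exponential at inverse-polynomial accuracy. It concerns a different range of memory, namely the range between the size $d+D$ of one query and the number $d+ND$ of unknowns.

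Our proofs draw on several earlier ideas. Smooth hidden chains underlie the lower bounds of Carmon et al. [11], and paths are embedded into landscapes without spurious stationary points in [12, 13]. Choosing the last moment at which a computation can still start afresh goes back to Cook's pebbling argument [14]. The principle that a short memory cannot predict many random labels is used for random oracles in [15, 16]. Our task is to enforce such a dependency structure through stationarity of Eq. 1, where the terms interact only through an average.

On the algorithmic side, trading storage for recomputation is classical [17]. Section 6 combines it with recursive gradient estimates [18], in a noisy form known from private optimization [19], and with channel simulation [20].

## 3 Minimization Using Bounded Memory

**General setting.** Let $0<\delta\le\varepsilon\le1/2$. Let $\Theta\subseteq\mathbb R^d$ be a known closed convex set containing $0$, with projection $\Pi$. An instance is *admissible* if

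1. each $\nabla\bar J_i$ is $1$-Lipschitz on $\Theta\times\mathbb R^D$,
2. $\bar J(0,\mathbf 0)-\inf_{\Theta\times\mathbb R^{ND}}\bar J\le1$,
3. $\|\nabla\bar J_i(0,0)\|\le1/\delta$ for all $i$.

The last condition only limits the length of the numbers involved. We call $\theta\in\Theta$ a *solution* if some $\mathbf u$ satisfies
$$\|\theta-\Pi(\theta-\nabla_\theta\bar J(\theta,\mathbf u))\|\le\varepsilon,\qquad \frac1N\sum_i\|\nabla_u\bar J_i(\theta,u_i)\|^2\le\delta^2. \tag{2}$$
Thus $\delta$ is the accuracy of inference. The notation $\tilde O$ hides a factor $\log(NdD/\delta)$.

**Algorithms.** An *$M$-bit algorithm* works in rounds. In each round it chooses $\theta$ from its $M$-bit state. It then either returns $\theta$, or makes one or more adaptive queries $(i,\theta,u)$ with this $\theta$ and writes a new state. Computation within a round is unrestricted. It may depend on the round number and on a re-readable random source.

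In the lower bound, the answer to a query may be any function of the germ of $\bar J_i$ at $(\theta,u)$, such as all its derivatives. Our upper bounds use one gradient query per round, so they also hold when memory is counted between queries.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) A deterministic algorithm with $\tilde O(d+D+\min\{ND,d/\varepsilon^2\})$ bits solves every admissible instance using $O(N\varepsilon^{-2}\delta^{-2})$ queries.*

*(b) Suppose that $R:=\min\{d,\,D,\,\varepsilon^{-2},\,\delta^{-1}N^{-3/2}\}\ge1/c$. There are a box $\Theta$ and a distribution over admissible instances on which every algorithm with at most*
$$c\,(d+D+\min\{ND,dR\})\ \text{bits}\qquad\text{and}\qquad 2^{c\min\{d,D\}}\ \text{queries}$$
*returns a solution with probability at most $2^{-c\min\{d,D\}}$. All terms are $C^\infty$ and $c$-strongly convex in $\theta$.*

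If $d,D\ge\varepsilon^{-2}$ and $\delta\le\varepsilon^2N^{-3/2}$, then $R=\varepsilon^{-2}$ and the two memory bounds match up to the logarithm.

## 4 Alternation with Replay

We use a standard fact about inexact gradient steps.

**Lemma 1.** *Let $\Phi(z')\le\Phi(z)+\langle\nabla\Phi(z),z'-z\rangle+\frac12\|z'-z\|^2$ on a closed convex set with projection $\Pi$. For $z$ in this set, let $z^+=\Pi(z-\nabla\Phi(z)+e)$ with $\|e\|\le\kappa/8$. If $\|z^+-z\|<\kappa/2$, then $\|z-\Pi(z-\nabla\Phi(z))\|\le\kappa$. Otherwise $\Phi(z^+)\le\Phi(z)-\frac14\|z^+-z\|^2$.*

*Proof.* The first claim holds because $\Pi$ is non-expansive. With $\Delta=z^+-z$, the projection inequality gives $\langle\nabla\Phi(z),\Delta\rangle\le-\|\Delta\|^2+\|e\|\|\Delta\|$. In the second case $\|e\|\le\|\Delta\|/4$, and the claim follows. ∎

Let $[\cdot]$ denote rounding to a grid, with Euclidean error at most $\zeta=\delta^3/100$. A projected point is stored by storing the grid point that was projected.

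> **Algorithm 1: Alternation.** Start from $\theta^{(0)}=0$ and $\mathbf u=\mathbf 0$. For $k=0,1,\dots$:
> 1. For each $i$, repeat $u_i\leftarrow[u_i-\nabla_u\bar J_i(\theta^{(k)},u_i)]$ as long as the proposed step has length at least $\delta/2$.
> 2. Set $g=\frac1N\sum_i[\nabla_\theta\bar J_i(\theta^{(k)},u_i)]$ and $\theta^{(k+1)}=\Pi([\theta^{(k)}-g])$.
> 3. If $\|\theta^{(k+1)}-\theta^{(k)}\|<\varepsilon/2$, return $\theta^{(k)}$.

*Proof of Theorem 1(a).* By Lemma 1, the output satisfies Eq. 2, and there are at most $16/\varepsilon^2$ accepted parameter steps and $16N/\delta^2$ accepted latent steps. Their total lengths are at most $8/\varepsilon$ and $8N/\delta$. All iterates and gradients therefore need $\tilde O(1)$ bits per coordinate. Storing $\mathbf u$ gives $\tilde O(d+ND)$ bits and $O(N/\delta^2)$ queries.

Alternatively, store $\theta^{(0)},\dots,\theta^{(k)}$. The current $u_i$ is determined by this list and by $\bar J_i$. It can be recomputed from $0$ by replaying step 1 along the list, used to update $g$, and discarded. This takes $\tilde O(D+d/\varepsilon^2)$ bits and multiplies the number of queries by $O(\varepsilon^{-2})$. We use whichever variant needs less memory. ∎

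## 5 Exponential Cost Below the Threshold

In the hard instance, every latent vector has to pass $T$ locks in order. Lock $t$ opens when $\theta$ is close to a random key $w_t$, and the term then receives a random label as proof of passage. A term that has reached lock $t$ supplies a few coordinates of $w_t$. Recovering a key thus needs the labels of many terms, and recovering a label needs all earlier keys.

### 5.1 The hard instance

Fix an integer $T$ with $3\le T\le\min\{d,D\}/4$, and put $n=d-T$ and $b=\lfloor D/3\rfloor$. Write
$$\theta=(\tau,x)\in\Theta_0:=[0,1]^T\times[-n^{-1/2},n^{-1/2}]^n,$$
$$u=(s,p,y^0,y^1)\in\mathbb R\times\mathbb R^T\times\mathbb R^b\times\mathbb R^b.$$
The remaining coordinates of $u$ are unused. We write $y^t$ for $y^{t\bmod2}$, and $\mathbf 1_t\in\mathbb R^T$ for the vector with $t$ ones followed by zeros.

**Secrets.** Draw *keys* $w_1,\dots,w_T\in\{\pm n^{-1/2}\}^n$ and *labels* $v_{i,1},\dots,v_{i,T-1}\in\{\pm b^{-1/2}\}^b$ for $i=1,\dots,N$, all uniformly and independently. Put $v_{i,0}=0$.

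Let $m=\lceil n/N\rceil$. Term $i$ *owns* the key coordinates $O_i=\{(i-1)m+1,\dots,im\}$, taken modulo $n$. Every coordinate has at least $\lfloor Nm/n\rfloor\ge Nm/(2n)$ owners.

**Building blocks.** Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. For a vector $\xi$ define
$$\chi(\xi)=S\Big(\frac{4-100\|\xi\|^2}{3}\Big),\qquad h(\xi)=e^{-\|\xi\|^2},$$
$$H(\xi)=\sqrt{1+\|\xi\|^2}-1,\qquad W(\xi)=\int_0^{\|\xi\|}S(r-1)\,dr.$$
Their gradients and Hessians are bounded independently of the dimension. The bump $\chi$ equals $1$ for $\|\xi\|\le1/10$ and $0$ for $\|\xi\|\ge1/5$.

Fix $i$. Let $a_0=1$, $a_T=0$, and $a_t=\chi(y^t-v_{i,t})$ for $0<t<T$. Define
$$q=1+\sum_{t=1}^TS(s-2t+1)(a_t-a_{t-1}),\qquad e_t=S(s-2t+2).$$
We call the interval $(2t-1,2t)$ *lock $t$*. For $s$ in lock $t$, $q$ is a convex combination of $a_{t-1}$ and $a_t$. Between locks $t$ and $t+1$ it equals $a_t$. It is $1$ for $s\le1$ and $0$ for $s\ge2T$. The ramp $e_t$ rises from $0$ to $1$ just before lock $t$. Now set
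$$\begin{aligned}
E_t&=\frac6m\sum_{j\in O_i}(1+n\,w_{t,j}x_j),\qquad P=\sum_{t=1}^Te_t\,\chi(p-\mathbf 1_t)\,E_t,\\
Z&=\sum_{t=1}^{T-1}(e_t-e_{t+1})\,\chi(x-w_t)\,\big(h(y^{t-1}-v_{i,t-1})+h(y^t-v_{i,t})\big),\\
B&=-s+A(1-q)+Ks\,\big(1-S(4q-2)\big),\\
V&=(A+2)\sum_{t=1}^T\tau_t\big(2N(1-e_t)-1\big).
\end{aligned}$$
The $i$-th term is
$$f_i=\tfrac12\|\theta\|^2+A\,H(p-\tau)+V+B+W(y^0)+W(y^1)-S(2q)(P+\eta Z), \tag{3}$$
and $F=\frac1N\sum_if_i(\theta,u_i)$.

Here $B$ moves $s$ forward if the right labels are present, and backward otherwise. The term $V$ sets the clock $\tau$ to the earliest occupied lock, and $p$ copies the clock. Then $P$ pulls $x$ towards the key of that lock, and $Z$ uses the key to supply the next label.

**Constants.** On $\Theta_0\times\mathbb R^D$ we have $0\le E_t\le12$. The bumps $\chi(p-\mathbf 1_t)$ have disjoint supports. The weights $e_t-e_{t+1}$ are non-negative with sum at most $1$, and at most two of them are non-zero at any $s$. Hence $0\le P\le12$ and $0\le Z\le2$. For the same reasons, an absolute constant $C_0\ge1$ bounds the gradients and Hessians of $q$ and $Z$, and those of $P$ with respect to $u$.

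Set $\eta=1/(20C_0)$ and $\gamma=\eta e^{-9}/10$. Choose a large absolute constant $A$, and then $K=A'N$ with a sufficiently large absolute constant $A'$. Let $L=2(A+2)$.

**Lemma 2.** *On $\Theta_0\times\mathbb R^D$,*
$$f_i(0,0)-\inf f_i=O(T),\qquad \|\nabla f_i(0,0)\|=O(N\sqrt T),$$
$$\tfrac12I\preceq\nabla^2_{\theta\theta}f_i\preceq\tfrac L2I,\qquad\|\nabla^2_{\theta u}f_i\|=O(N),\qquad\|\nabla^2_{uu}f_i\|=O(NT).$$

*Proof.* We have $f_i(0,0)\le0$, $V\ge-(A+2)T$ and $B\ge-2T$, and the last part of Eq. 3 is at least $-14$. The other parts are non-negative. At the origin, $V$ has gradient $O(N\sqrt T)$, and the other parts have gradient $O(\sqrt N)$, because $\|\nabla E_t\|=6\sqrt{n/m}\le6\sqrt N$.

The functions $V$ and $P$ are affine in $\theta$. Moreover $0\preceq\nabla^2H\preceq I$ and $\eta\|\nabla^2Z\|\le1/20$. This gives the bounds on $\nabla^2_{\theta\theta}f_i$. At most one ramp $e_t$ has non-zero derivatives at a given $s$, so $V$ contributes $O(N)$ to the other two blocks. Finally, $B$ does not depend on $\theta$. It has Hessian $O(KT)$ for $1\le s\le2T$ and is affine on either side. All remaining contributions are $O(\sqrt N)$. ∎

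Call $(\theta,\mathbf u)\in\Theta_0\times\mathbb R^{ND}$ *critical* if
$$L\,\|\theta-\Pi_{\Theta_0}(\theta-\nabla_\theta F/L)\|\le\gamma\quad\text{and}\quad\|\nabla_uf_i(\theta,u_i)\|\le\gamma\ \text{ for all }i. \tag{4}$$
The next result shows that there are no spurious critical points, including saddle points.

**Proposition 1.** *Every critical point satisfies $\|x-w_T\|\le1/10$.*

*Proof.* *Step 1: every term has $q>1/2$.* If $q\le1/2$, then $S(4q-2)$ and its gradient vanish. Hence $\partial_sf_i\ge K-O(N)$, where the implied constant does not depend on $A'$. This exceeds $1$ for large $A'$, contradicting Eq. 4. It follows that $S(2q)=1$ near the critical point.

*Step 2: every term is in a lock.* We have $\partial_sV\le0$, $\partial_sP\ge0$ and $\eta|\partial_sZ|\le1/20$. Therefore
$$q\ge3/4\ \text{ and }\ \partial_sq=0\quad\Longrightarrow\quad\partial_sf_i\le-1+1/20, \tag{5}$$
which Eq. 4 excludes.

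Suppose that $s$ lies in no lock. Then $\partial_sq=0$, so $1/2<q<3/4$. It follows that $s>0$ and $q=a_t$ for some $0<t<T$. On the set where $\chi\in[1/2,3/4]$, the norm $\|\nabla\chi\|$ is at least a positive absolute constant. Now
$$\nabla_{y^t}B=-\big(A+4KsS'(4q-2)\big)\nabla a_t,$$
whereas the other contributions to $\nabla_{y^t}f_i$ have total norm at most $2$. For large $A$ this contradicts Eq. 4.

Thus term $i$ lies in some lock $t_i$. By Eq. 5,
$$a_{t_i-1}\text{ and }a_{t_i}\text{ are not both equal to }1. \tag{6}$$

*Step 3: the clock shows $t:=\min_it_i$.* We use the following property of a box. Suppose that each coordinate of a vector $g$ is at least the corresponding side length in magnitude, and let $z^*$ be the vertex minimizing $\langle g,\cdot\rangle$. Then, for $z$ in the box,
$$L\,\|z-\Pi(z-g/L)\|\ge\|z-z^*\|. \tag{7}$$
Indeed, the $j$-th coordinate on the left has magnitude $\min\{|g_j|,L|z_j-z_j^*|\}$.

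We have
$$\partial_{\tau_r}F=\tau_r-\frac AN\sum_i\partial_rH(p_i-\tau)+(A+2)\Big(2\sum_i(1-e_r(s_i))-1\Big).$$
For $r\le t$, all $e_r(s_i)$ equal $1$, and this derivative is at most $-1$. For $r>t$, some $e_r(s_i)$ equals $0$, and the derivative is at least $1$. Eq. 7 gives $\|\tau-\mathbf 1_t\|\le\gamma$.

*Step 4: $x$ is close to $w_t$.* The condition on $\nabla_pf_i$ gives $A\|\nabla H(p_i-\tau)\|\le C_0+1$. For large $A$ this implies $\|p_i-\tau\|\le1/20$, and hence $\|p_i-\mathbf 1_t\|\le1/10$. So for every term, $P=E_t$ as a function of $x$.

Up to an error vector of norm at most $\eta C_0=1/20$, the gradient $\nabla_xF$ therefore has coordinates $x_j-\kappa_jw_{t,j}$. Here $\kappa_j$ is $6n/(Nm)$ times the number of owners of $j$, so $\kappa_j\ge3$. Each of these coordinates has magnitude at least $2/\sqrt n$ and sign opposite to $w_{t,j}$. Eq. 7 and non-expansiveness of the projection yield
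$$\|x-w_t\|\le\gamma+1/20\le1/10.$$

*Step 5: $t=T$.* Suppose that $t<T$, and take a term with $t_i=t$. As a function of $(y^0,y^1)$, it has $Z=h(y^{t-1}-v_{i,t-1})+h(y^t-v_{i,t})$. By Eq. 6 there is an $r\in\{t-1,t\}$, $r\ge1$, such that $\xi=y^r-v_{i,r}$ has norm greater than $1/10$.

Differentiate $f_i$ with respect to $y^r$ in the direction $\xi/\|\xi\|$. There are three contributions, and all are non-negative.

- That of $B$ is non-negative, since $q$ does not increase in this direction and $B$ decreases in $q$.
- That of $W$ vanishes for $\|y^r\|\le1$. Otherwise it is at least $S(\|y^r\|-1)\frac{\|y^r\|-1}{\|y^r\|+1}$, which is at least $1/3$ if $\|y^r\|\ge2$.
- That of $-\eta Z$ is $2\eta\|\xi\|e^{-\|\xi\|^2}$, which is at least $\eta e^{-9}/5$ if $\|y^r\|\le2$.

Their sum exceeds $\gamma$, contradicting Eq. 4. ∎

### 5.2 What a query reveals

A *test* of a vector against a secret reports whether their distance is less than $1/4$. If it is, the vector *hits* the secret. We accompany an algorithm that queries the $f_i$ with the following bookkeeping.

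- **(D1)** At the start of each round, including the final one, test $x$ against all keys. Disclose those that are hit.
- **(D2)** At a query to term $i$, test $y^t$ against $v_{i,t}$ for all $0<t<T$. Let $r$ be the largest index that is hit, with $r=0$ if there is none. Disclose $v_{i,1},\dots,v_{i,r}$ and the coordinates $O_i$ of $w_1,\dots,w_{r+1}$. If $r+1<T$ and the round hits $w_{r+1}$, also disclose $v_{i,r+1}$.

**Lemma 3.** *The test results and disclosures determine $f_i$ in a neighborhood of the query.*

*Proof.* Since $1/5<1/4$, the bump around any secret that is not hit vanishes near the query. Hence $q$ and $B$ are determined.

The $t$-th summand of $S(2q)P$ or $S(2q)Z$ is non-zero only where $q>0$ and $s>2t-2$. There, $q$ is a combination of the $a_{t'}$ with $t'\ge t-1$. So the summand vanishes near the query unless $r\ge t-1$, and in that case $E_t$ is disclosed. The summand of $Z$ also vanishes unless $w_t$ is hit, and then $w_t$, $v_{i,t-1}$ and $v_{i,t}$ are all known. No other part of Eq. 3 involves a secret. ∎

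Consider an $M$-bit algorithm with at most $Q$ queries, and fix its random source. A *run* starts the algorithm at a given round number, in a given state and with nothing disclosed. It is stopped before query $Q+1$.

A secret is *guessed* in a run if it is hit while at most half of its coordinates have been disclosed in that run. The *weight* of a run is the total dimension of its guessed secrets. Let $\ell=\min\{n,b\}$.

**Lemma 4.** *Suppose that $3TQ\le e^{\ell/16}$. A run with a fixed starting round and state contains a guess with probability at most $2e^{-\ell/16}$. Its weight is at least $\omega$ with probability at most $e^{2-\omega/16}$.*

*Proof.* Let a secret $v$ of dimension $k$ be uniform on a subcube with $k'\ge k/2$ free coordinates. If a fixed vector $z$ hits $v$, then $z_jv_j\le0$ for fewer than $k/16\le k'/8$ indices. By Hoeffding's inequality this has probability at most $e^{-9k'/32}\le e^{-k/8}$.

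By Lemma 3, a run is a decision tree made of tests and disclosures, with at most $3TQ$ tests on each path. Every outcome constrains a single secret. Given the history, a secret that has not been hit is therefore uniform on its subcube, minus the sets excluded by failed tests. If at least half of its coordinates are free, these sets have relative measure at most $3TQe^{-k/8}\le1/2$.

Each test thus produces a guess with conditional probability at most $2e^{-k/8}$. A union bound gives the first claim. Each test also multiplies $e^{\text{weight}/16}$ by at most $1+2e^{-\ell/16}$ in conditional expectation. Hence $\mathbb E\,e^{\text{weight}/16}\le e^2$, and Markov's inequality gives the second claim. ∎

### 5.3 A successful algorithm must remember

A *$t$-chain* is a sequence of rounds $k_1<\dots<k_t$ in which round $k_j$ hits $w_j$. We call the keys *separated* if their pairwise distances are at least $1/2$. In that case a round hits at most one key.

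**Lemma 5.** *Let the keys be separated. Suppose that a run hits $v_{i,r}$ in round $k$ and guesses no label of term $i$ up to the end of that round. Then the run contains an $r$-chain that ends no later than round $k$.*

*Proof.* The disclosed labels of term $i$ always form an initial segment $v_{i,1},\dots,v_{i,j}$, starting with $j=0$. Without guesses, only disclosed labels are hit. By (D2), $j$ can then grow only by one at a time, and only in a round that hits $w_{j+1}$. These rounds are distinct, and $j$ has reached $r$ by round $k$. ∎

**Proposition 2.** *Suppose that the keys are separated, that the run from the initial state contains no guess, and that its output hits $w_T$. Then, for some round, the run started from the algorithm's actual state at that round has weight at least*
$$\omega_*=\max\Big\{n,\ b,\ \min\Big\{(T-1)n,\ \frac{bn}{2m}\Big\}\Big\}.$$

*Proof.* A run started from an actual state repeats the rest of the actual execution. It has the same hits, and only the record of disclosures differs.

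The run started at the final round guesses $w_T$, so it has weight at least $n$.

In the initial run $w_T$ is not guessed. Some of its coordinates were therefore disclosed by (D2) before the round in which it is first hit. So some $v_{i,T-1}$ is hit in an earlier round $k$. A single round contains no $(T-1)$-chain. By Lemma 5, the run started at round $k$ guesses a label, and has weight at least $b$.

Applied to the initial run, Lemma 5 shows that the execution contains a $T$-chain. Choose a $T$-chain $k_1<\dots<k_T$ with $k_1$ **as large as possible**, and consider the run started at round $k_1+1$. Let $U$ be the set of terms for which this run guesses a label. If $|U|>n/(2m)$, its weight exceeds $bn/(2m)$.

Otherwise the terms in $U$ own at most $n/2$ coordinates. We claim that the run then guesses all of $w_2,\dots,w_T$, which gives weight at least $(T-1)n$.

Suppose that $w_t$ is not guessed for some $t\ge2$. It is hit in round $k_t$. Before its first hit in the run, (D2) must have disclosed more than half of its coordinates. Some of them came from a term $i\notin U$, so a label $v_{i,r}$ with $r\ge t-1$ was hit before round $k_t$. Lemma 5 gives a $(t-1)$-chain lying strictly between rounds $k_1$ and $k_t$. Appending $k_t,\dots,k_T$ produces a $T$-chain that starts after $k_1$. This contradicts the choice of $k_1$. ∎

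**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. If $T\ge1/c_0$, $M\le c_0(d+D+\min\{ND,dT\})$ and $Q\le2^{c_0\min\{d,D\}}$, then the output hits $w_T$ with probability at most $2^{-c_0\min\{d,D\}}$.*

*Proof.* We have $T\le\min\{d,D\}/4\le\ell$, so Lemma 4 applies for small $c_0$. Two keys at distance less than $1/2$ differ in fewer than $n/16$ coordinates, which has probability at most $e^{-n/8}$.

There are at most $(Q+1)2^M$ pairs of a starting round and a state. By Proposition 2 and a union bound over these pairs, the probability in question is at most
$$T^2e^{-n/8}+2e^{-\ell/16}+(Q+1)\,2^M e^{2-\omega_*/16}.$$
Since $n/m\ge\min\{N,n\}/2$ and $b\ge T$, we have $\omega_*=\Omega(d+D+\min\{ND,dT\})$. The bound follows for small $c_0$. It holds for every value of the random source, and hence on average. ∎

*Proof of Theorem 1(b).* Take $T=\lfloor c_1R\rfloor$ for a small absolute constant $c_1$. For a large absolute constant $C$, put $\alpha=1/(C\sqrt T)$ and $\rho=CN\sqrt T$, and define
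$$\Theta=\alpha\Theta_0,\qquad\bar J_i(\theta,u)=\frac{\alpha^2}{L}\,f_i\Big(\frac\theta\alpha,\frac u{\alpha\rho}\Big).$$
By Lemma 2, the Hessian of $\bar J_i$ has norm at most $\frac12+O(N/\rho)+O(NT/\rho^2)\le1$. The initial gap is $O(\alpha^2T)\le1$, and the initial gradient has norm at most $N\le1/\delta$. So the instance is admissible. It is also $1/(2L)$-strongly convex in $\theta$.

If Eq. 2 holds, then at the corresponding unscaled point the two quantities in Eq. 4 are at most
$$L\varepsilon/\alpha=O(\varepsilon\sqrt T)\qquad\text{and}\qquad L\rho\sqrt N\delta/\alpha=O(\delta N^{3/2}T).$$
Both are at most $\gamma$ for small $c_1$. By Proposition 1, every solution hits $w_T$ after unscaling. Proposition 3 completes the proof. ∎

### 5.4 Extension to unconstrained parameters

The box lets us match the dependence on $\varepsilon$. The exponential separation itself does not need it.

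**Proposition 4.** *Let $1/c_0\le T\le\min\{d,D\}/4$, $\Theta=\mathbb R^d$ and $\varepsilon=\delta=(NT)^{-C}$ for a large absolute constant $C$. There is a distribution over admissible instances on which every algorithm with the resources of Proposition 3 returns a solution with probability at most $2^{-c_0\min\{d,D\}}$.*

The proof is in Appendix B. For example, take $T=N$ and $d=D=4N$. Alternation then uses $\tilde O(ND)$ bits and $\mathrm{poly}(N)$ queries, whereas an algorithm with $c_0ND$ bits needs $2^{\Omega(N)}$ queries.

## 6 Truncated Inference with Compressed Replay

The matching bounds in Theorem 1 assume accurate inference. We now show that some such assumption is necessary. For $\delta=\varepsilon$, one latent step per parameter update suffices. The gradients of the terms then change slowly on average. A few *resident* terms can predict the trajectory, and only corrections to their prediction need to be stored.

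The difficulty is that a trajectory computed from the residents may adapt to them, which would spoil the prediction. We keep it exactly independent of them using the following result.

**Lemma 6** (Li and El Gamal [20, Section II and Appendix A]). *Let $\mathcal P,\mathcal Q$ be distributions with finite relative entropy $\mathrm{KL}(\mathcal P\|\mathcal Q)$, measured in bits. Given i.i.d. samples $Y_1,Y_2,\dots$ from $\mathcal Q$ and an independent Poisson process, one can select an index $I$ with $Y_I\sim\mathcal P$ and $\mathbb E\log_2I\le\mathrm{KL}(\mathcal P\|\mathcal Q)+2$.*

Fix an integer $1\le r\le\varepsilon^{-2}$ and put $\sigma=\varepsilon/(64\sqrt{rd})$. We use the norm $\|(\theta,\mathbf u)\|^2=\|\theta\|^2+\frac1N\sum_i\|u_i\|^2$. In this norm, $\bar J$ has gradient $(\nabla_\theta\bar J,(\nabla_u\bar J_i)_i)$ and satisfies the hypothesis of Lemma 1.

> **Algorithm 2: Noisy truncated inference.** Start from zero. For $k=0,1,\dots$:
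> 1. Let $g_i^{(k)}=[\nabla_\theta\bar J_i(\theta^{(k)},u_i^{(k)})]$, and let $g^{(k)}$ be the mean over $i$.
> 2. If $r$ divides $k$, set $z^{(k)}=g^{(k)}$. Otherwise draw $Y^{(k)}\sim\mathcal N(g^{(k)}-g^{(k-1)},\sigma^2I)$ and set $z^{(k)}=z^{(k-1)}+[Y^{(k)}]$. Abort if $\|z^{(k)}-g^{(k)}\|>\varepsilon/16$.
> 3. Set $\theta^{(k+1)}=\Pi([\theta^{(k)}-z^{(k)}])$ and $u_i^{(k+1)}=[u_i^{(k)}-\nabla_u\bar J_i(\theta^{(k)},u_i^{(k)})]$.
> 4. If this joint step has length $\Delta_k<\varepsilon/2$, return $\theta^{(k)}$.

**Theorem 2.** *Let $\delta=\varepsilon$ be sufficiently small and $d\ge\varepsilon^{-2}$. An algorithm with*
$$\tilde O\big(d+D+(d^2D)^{1/3}\varepsilon^{-4/3}\big)$$
*bits and $O(N\varepsilon^{-8})$ queries solves every admissible instance with probability at least $2/3$.*

*Proof.* *Correctness.* Unless Algorithm 2 aborts, each step has error at most $\varepsilon/16+3\zeta\le\varepsilon/8$. By Lemma 1, any output is a solution, and the accepted steps satisfy
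$$\sum\nolimits_k\Delta_k^2\le4. \tag{8}$$
Hence there are $O(\varepsilon^{-2})$ iterations, and all iterates need $\tilde O(1)$ bits per coordinate.

The difference $z^{(k)}-g^{(k)}$ is a sum of fewer than $r$ independent $\mathcal N(0,\sigma^2I)$ vectors, plus a rounding error of norm at most $r\zeta\le\varepsilon/100$. The Gaussian part exceeds $2\sigma\sqrt{rd}=\varepsilon/32$ in norm with probability at most $e^{-d/2}$. For small $\varepsilon$, the total probability of aborting is at most $1/6$.

*Encoding.* Draw $r^2$ resident indices independently and uniformly. Let $\hat g^{(k)}$ be the mean of $g_i^{(k)}$ over the residents. Generate $Y^{(k)}$ by Lemma 6 from the proposals
$$\hat g^{(k)}-\hat g^{(k-1)}+\sigma\xi_{k,j},\qquad j=1,2,\dots,$$
where the standard Gaussian vectors $\xi_{k,j}$ come from the random source. Store the selected index $I_k$ in a prefix code with at most $2\log_2I_k+1$ bits. When $r$ divides $k$, store $z^{(k)}$ itself.

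*Replay.* This record reproduces the trajectory from the beginning. Given $\theta^{(j)}$ and the residents' latent vectors, query the residents to obtain $\hat g^{(j)}$, decode $z^{(j)}$, and advance. One further term can be carried along. So $N$ replays accumulate all the means needed in iteration $k$. This takes $\tilde O(d+r^2D)$ working bits and $O(Nr^2\varepsilon^{-4})$ queries in total.

*Length of the record.* Given the residents and the past, the law of $Y^{(k)}$ depends only on the earlier $Y^{(j)}$. The trajectory is therefore independent of the residents. Conditionally on the trajectory,
$$\mathbb E\big\|(g^{(k)}-g^{(k-1)})-(\hat g^{(k)}-\hat g^{(k-1)})\big\|^2\le\frac1{r^2N}\sum_i\|g_i^{(k)}-g_i^{(k-1)}\|^2\le\frac{2\Delta_{k-1}^2+8\zeta^2}{r^2}.$$
The relative entropy in iteration $k$ is the squared norm on the left divided by $2\sigma^2\ln2$. By Eq. 8 and Lemma 6, the indices have expected total length
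$$O\big(r^{-2}\sigma^{-2}+\varepsilon^{-2}\big)=O\big(d/(r\varepsilon^2)+d\big).$$
We abort if their length would exceed six times this bound, which has probability at most $1/6$. The stored vectors $z^{(k)}$ take $\tilde O(d/(r\varepsilon^2))$ bits.

The total memory is $\tilde O(d+r^2D+d/(r\varepsilon^2))$. Choosing $r=\min\{\lceil(d/(D\varepsilon^2))^{1/3}\rceil,\lfloor\varepsilon^{-2}\rfloor\}$ proves the theorem. ∎

For $d=D\ge\varepsilon^{-2}$ and $N\ge\varepsilon^{-2}$, accurate inference thus needs $\Omega(d\varepsilon^{-2})$ bits to avoid exponentially many queries, while $\tilde O(d\varepsilon^{-4/3})$ bits suffice with truncated inference.

**Remark.** Theorem 2 bounds queries and retained memory. It uses the re-readable random source and does not bound the time spent selecting $I_k$. We do not claim that its exponent is optimal. Truncation cannot remove the need for memory altogether: for $\delta=\varepsilon$, $d=D\ge\varepsilon^{-2}$ and $N\le\varepsilon^{-2/5}$, Theorem 1(b) still requires $\Omega(ND)$ bits.

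## 7 Conclusion

With convex inference, latent variables can be discarded at a polynomial cost. With non-convex inference, the cost can be exponential. When inference is accurate and the dimensions are large, the better of two simple strategies is optimal in memory up to a logarithmic factor: keep the latent variables, or keep the trajectory that produced them. Truncating inference provably reduces this requirement. The exact dependence of the threshold on $\varepsilon$ remains open for truncated inference and for unconstrained parameters.

## Appendix A: Convex inference

For comparison, we recall in our setting the standard reason why cold starts suffice when each $\bar J_i(\theta,\cdot)$ is convex. Add $\frac\mu2\|u_i\|^2$ to each term, with $\mu=\delta^2/16$. In step 1 of Algorithm 1, minimize each regularized term from $u_i=0$ to a gap of $\delta^2/32$, add its contribution to $g$, and discard $u_i$. By strong convexity, gradient descent on a sufficiently fine grid does this with polynomially many queries and $\tilde O(d+D)$ bits.

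Each accepted iteration lowers the regularized objective by at least $\varepsilon^2/16-\delta^2/32\ge\varepsilon^2/32$. At termination, the regularized latent gradients have norm at most $\delta/2$. The bound on the initial gap gives $\frac\mu{2N}\sum_i\|u_i\|^2\le2$, and hence $\frac1N\sum_i\|\mu u_i\|^2\le\delta^2/4$. So Eq. 2 holds.

## Appendix B: Proof of Proposition 4

Eq. 3 defines $f_i$ for all $\theta\in\mathbb R^d$, and Lemma 3 does not use $\theta\in\Theta_0$. On $\|\theta\|^2\le T+3$, the gradient and Hessian of $f_i$ are bounded by a polynomial in $NT$, uniformly in $u$. This follows as in Lemma 2, using $|E_t|\le6+6\sqrt N\|x\|$ and the bounded gradients of $H$ and $W$. Put
$$g_i(\theta,u)=f_i(0,u)+S(T+3-\|\theta\|^2)\,\big(f_i(\theta,u)-f_i(0,u)\big).$$
Then $g_i=f_i$ near $\Theta_0\times\mathbb R^D$. The gradient and Hessian of $g_i$ are bounded everywhere by some $G=\mathrm{poly}(NT)\ge1$. Define
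$$\tilde f_i=g_i+\frac\Gamma2\operatorname{dist}(\theta,\Theta_0)^2,\qquad\Gamma=4G^2/\gamma.$$
The gradient of $\tilde f_i$ is $(G+\Gamma)$-Lipschitz, and
$$\inf\tilde f_i\ge\inf_{\Theta_0\times\mathbb R^D}f_i-G^2/(2\Gamma).$$
Hence $\bar J_i=\tilde f_i/\Lambda$ is admissible for some $\Lambda=\mathrm{poly}(NT)$.

Choose $C$ so large that $\varepsilon=\delta\le\gamma/(2\Lambda\sqrt N)$. Let $(\theta,\mathbf u)$ satisfy Eq. 2. Put $\theta'=\Pi_{\Theta_0}\theta$ and $\nu=\Gamma(\theta-\theta')$. The condition on the parameter gradient gives $\|\nu\|\le2G$, so $\|\theta-\theta'\|\le\gamma/(2G)$. It follows that
$$\|\nabla_\theta F(\theta',\mathbf u)+\nu\|\le\gamma,\qquad\|\nabla_uf_i(\theta',u_i)\|\le\gamma\ \text{ for all }i.$$
Since $\Pi_{\Theta_0}(\theta'+\nu/L)=\theta'$, the point $(\theta',\mathbf u)$ is critical. By Proposition 1, $\|x-w_T\|\le1/10+\gamma<1/4$. Thus every solution hits $w_T$.

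Finally, $x=0$ hits no key. The disclosures for a query at $(\theta,u)$ therefore also determine $f_i(0,\cdot)$ near $u$. So Lemma 3 holds for $\bar J_i$, and Proposition 3 applies. ∎
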